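# The Exact Approximability of Robust MDPs with Convex Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes protect an agent against errors in its transition model, but they are intractable once the uncertainty set couples different states. We determine how well they can be solved in polynomial time. Fix a discount factor and a rule for how each row of the kernel may vary, such as a KL, χ² or total-variation ball of any radius, and let an arbitrary convex polytope couple the rows. We give one no-regret algorithm whose guarantee is the best possible for every such rule and every optimal value, unless P = NP. The guarantee is a correlation gap: it compares drawing a random kernel once with redrawing it at every step. We evaluate it in two cases. For uncertain failure probabilities, the price of robustness can be approximated within $e/(e-1)$ and no better, whatever the radius and the horizon. For contamination at level $\rho$, the best additive error is exactly $(\gamma\rho/(1-\gamma+\gamma\rho))^2$.

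## 1 Introduction

A policy computed for one transition model can perform badly under another. A Robust Markov Decision Process (MDP) therefore asks for a policy with the best worst-case value over an uncertainty set of kernels. Dynamic programming solves this problem when the set is *rectangular*, meaning that the environment chooses the transitions at different states independently (Iyengar, 2005; Nilim & El Ghaoui, 2005). Shared parameters, perturbation budgets and joint confidence regions all violate that assumption.

Guha (2024) asked for an efficient algorithm that needs only convexity of the uncertainty set, and proposed to obtain one from No-Regret Dynamics. Exact solution is out of reach, since even evaluating a policy is NP-hard (Wiesemann et al., 2013). This leaves a quantitative question. *What is the best guarantee that an efficient algorithm can offer for general convex uncertainty sets, and which algorithm offers it?*

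The answer is governed by a simple experiment. Take a Markov chain and a list of admissible kernels. Compare the value obtained when a kernel is drawn from the list afresh at every step with the value obtained when it is drawn once and kept. We show that the worst discrepancy between these two numbers is exactly what a polynomial-time algorithm must lose.

Our algorithm is a repeated game, with the order of play opposite to Guha's. The environment moves first, and the policy player responds by solving an ordinary MDP. The environment is then charged an affine lower bound on the value of that policy. Convex duality provides either a good lower bound or a list of kernels with a large discrepancy. Our hardness reduction turns any such list into a matching impossibility result.

**Contributions**

1. We give a single algorithm that attains the optimal approximation curve for every class of row constraints over which separable functions can be minimized (Theorem 5.7). This covers the standard $f$-divergence balls, $\ell_q$ balls, intervals and all polytopes with boundedly many successors. It assumes neither a small radius nor a bounded mismatch coefficient. The matching lower bound assumes only P ≠ NP.
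2. When the uncertainty concerns the probability of failure, we approximate the price of robustness within $e/(e-1)+\varepsilon$ in polynomial time at every discount factor, and we show that the constant is optimal (Theorem 6.1). The algorithm covers global $\ell_1$ balls of any radius in MDPs with a failure state.
3. We compute the whole curve for contamination sets (Theorem 6.3). In particular, with no assumption beyond convexity, the optimal additive error for values normalized to $[0,1]$ is $\gamma^2$.

## 2 Related Works

**Robust MDPs** Several particular couplings are tractable, including deviation budgets (Mannor et al., 2012) and factor models (Goyal & Grand-Clément, 2023). For general polytopes, Wiesemann et al. (2013) prove that evaluation is hard and develop conservative approximations. Li et al. (2023) give an exponential-time evaluation method, and an efficient one whose error depends on a measure of non-rectangularity. Kitamura et al. (2026) refute earlier claims of subgradient dominance and prove hardness for finite uncertainty sets. Suilen & Pérez (2026) show that the exact threshold problem for history-dependent policies is undecidable. None of these works identifies an approximation threshold.

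**No-Regret Learning** Playing a no-regret learner against best responses is a classical way to solve games (Freund & Schapire, 1999). Chen et al. (2017) apply it to nonconvex robust optimization, given an oracle for mixtures of scenarios. Pokutta & Xu (2021) apply online learning to MDPs with coupled reward uncertainty. The policy player of Guha (2024) optimizes a sum of value functions, whereas ours only ever solves one MDP. The weighted gradient in Section 6.1 is the non-oblivious gradient of submodular maximization (Filmus & Ward, 2014; Zhang et al., 2022).

**Optimal Approximation** Our main theorem is modeled on Raghavendra (2008), who showed under the Unique Games Conjecture that one relaxation is optimal for every constraint satisfaction problem. Our curve is a relative of the correlation gap (Agrawal et al., 2012) and the symmetry gap (Vondrák, 2013). The reduction combines three known devices:

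- encoding two-prover games in polytopes (Bellare & Rogaway, 1995; Brieden, 2002; see also Pedramfar et al., 2026);
- the leftover hash argument (Impagliazzo et al., 1989);
- the pruning argument for membership-comparable sets (Beigel et al., 1995; Ogihara, 1995; Agrawal & Arvind, 1996).

## 3 Preliminaries

### 3.1 Notation

An MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, rewards $R(s,a)\in[0,1]$, an initial distribution $\mu$ and a discount factor $\gamma\in(0,1)$. All data are rational, and $H=1/(1-\gamma)$. A kernel $W$ has rows $W_{sa}$ in the probability simplex $\Delta(\mathcal S)$.

Policies may be randomized and history-dependent. A *mixture* draws one policy at time zero and follows it forever. The normalized value is
$$V^\pi_W=(1-\gamma)\,\mathbb E^\pi_W\sum_{t\ge0}\gamma^tR(s_t,a_t)\in[0,1].$$
We write $v^\pi_W(s)$ for the value from state $s$, and omit $\pi$ when there is only one action.

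For a deterministic stationary $\pi$ with transition matrix $W_\pi$, the Bellman equation gives $v^\pi_W-v^\pi_{W'}=\gamma(I-\gamma W_\pi)^{-1}(W_\pi-W'_\pi)v^\pi_{W'}$. Hence
$$\|v^\pi_W-v^\pi_{W'}\|_\infty\le H\max_{s,a}\|W_{sa}-W'_{sa}\|_1,\qquad \|\nabla_WV^\pi_W\|_2\le H\sqrt{|\mathcal S|}.\tag{1}$$

### 3.2 Robust Policies

The uncertainty set $\mathcal W$ is a nonempty polytope of kernels, given by linear inequalities with auxiliary variables allowed. The environment picks one kernel for the whole run. Define
$$J(\pi)=\min_{W\in\mathcal W}V^\pi_W,\qquad \mathrm{OPT}=\sup_\pi J(\pi),\qquad U=\min_{W\in\mathcal W}\max_\pi V^\pi_W .$$
An agent who is told the kernel can guarantee $U$, so $U\ge\mathrm{OPT}$. An algorithm may output its policy in any format from which the law of the first action is computable in polynomial time.

### 3.3 Classes of Uncertainty

We separate the constraints on individual rows from the coupling between them.

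**Definition 3.1.** A *frame* consists of $\mathcal S,\mathcal A,R,\mu$ and a nonempty compact convex *row set* $B_{sa}\subseteq\Delta(\mathcal S)$ for each pair $(s,a)$. An *instance* is a frame together with any polytope $\mathcal W\subseteq\prod_{s,a}B_{sa}$.

A row set is specified by a list of possible successors and a constraint on their probabilities. A lift of a frame is another frame assembled from copies of its states and rows.

**Definition 3.2.** A frame $\mathcal F'$ is a *lift* of $\mathcal F$ if there is a map $\sigma:\mathcal S'\to\mathcal S$ that sends $\mu'$ to $\mu$ and has the following property. For every pair $(s',a')$ there are an action $a$ and a map $\iota:\mathcal S\to\mathcal S'$ with $\sigma\circ\iota=\mathrm{id}$, such that $R'(s',a')=R(\sigma(s'),a)$ and $B'_{s'a'}$ is the image of $B_{\sigma(s')a}$ under $\iota$. A *class* is a family of frames closed under lifts.

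For example, the frames whose row sets are KL balls of radius $\rho$ form a class. So do the lifts of any one frame.

**Definition 3.3.** A *witness* for a class $\mathcal C$ is a one-action frame in $\mathcal C$ together with rational kernels $W^1,\dots,W^k$ whose rows lie in its row sets. Its *pair* is
$$(c,b)=\Big(V_{\bar W},\ \frac1k\sum_{i}V_{W^i}\Big),\qquad \bar W=\frac1k\sum_iW^i .$$
The *correlation curve* of $\mathcal C$ at discount $\gamma$ is the nondecreasing function
$$\Gamma(c)=\inf\{b:\text{some witness has pair }(c',b)\text{ with }c'\ge c\}.$$

The first entry of a pair is the value when the index $i$ is redrawn at every step. The second is the value when it is drawn once.

## 4 No-Regret Dynamics

### 4.1 The General Framework

A *minorant* for a policy $\pi$ is an affine function $\ell$ with $\ell(W)\le V^\pi_W$ for all $W\in\mathcal W$.

> **Algorithm 1.** For $t=1,\dots,T$:
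>
> 1. The environment player chooses $W_t\in\mathcal W$.
> 2. The policy player computes an optimal deterministic stationary policy $\pi_t$ for $W_t$.
> 3. An oracle receives $(\pi_t,W_t)$ and returns a minorant $\ell_t$ for $\pi_t$.
> 4. The environment player incurs the loss function $\ell_t$.
>
> Output the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$.

Let $\mathrm{Reg}_W=\sum_t\ell_t(W_t)-\min_{W\in\mathcal W}\sum_t\ell_t(W)$.

**Theorem 4.1.** *In every round $V^{\pi_t}_{W_t}\ge U$, and*
$$J(\hat\pi)\ge\frac1T\sum_t\ell_t(W_t)-\frac{\mathrm{Reg}_W}{T}.$$

The task is therefore to find minorants that are large at the current kernel.

### 4.2 Online Learning Toolbox

The losses are affine, so standard learners apply.

**Lemma 4.2** (Shalev-Shwartz, 2012, Section 2). *Let $K$ be a compact convex set of diameter at most $D_K$, and let $z_1\in K$. Against any affine losses with gradients $g_t$ of norm at most $G$, the iterates $z_t=\operatorname{Proj}_K(z_1-\eta\sum_{i<t}g_i)$ have regret at most $D_K^2/(2\eta)+\eta G^2T$.*

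We take $\eta\approx D_K/(G\sqrt T)$ and use the bound $2D_KG\sqrt T$. Its slack allows the gradients to be rounded to a fixed grid, which keeps all iterates of polynomial bit length. For $K=\mathcal W$ we have $D_K\le\sqrt{2|\mathcal S||\mathcal A|}$.

High accuracy comes from a cutting-plane learner, as in Nemirovski et al. (2010).

**Lemma 4.3.** *Suppose the minorants have gradients of norm at most $G$. Apart from the cost of the oracle, time polynomial in the input size and $\log(G/\tau)$ suffices to choose the $W_t$ and a weighted mixture $\hat\pi$ of the $\pi_t$ with $J(\hat\pi)\ge\min_t\ell_t(W_t)-\tau$.*

## 5 Constructing the Minorant Oracle

In this section $\gamma$ and the class $\mathcal C$ are fixed.

### 5.1 Optimizing over One Row

Our only requirement on the class concerns a single row.

**Condition 5.1.** Given a row set $B$, piecewise linear $L$-Lipschitz functions $f_s:[0,1]\to\mathbb R$ and $\tau>0$, one can find a rational $w\in B$ minimizing $\sum_sf_s(w_s)$ within $\tau$, in time polynomial in the input size, $L$ and $1/\tau$.

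**Lemma 5.2.** *Condition 5.1 holds for:*

1. *rational polytopes with a bounded number of successors;*
2. *balls $\{w\in\Delta(Z):\sum_{z\in Z}\phi_z(w_z)\le\rho\}$ with any successor list $Z$ and any $\rho>0$. Here each $\phi_z:[0,1]\to[0,\infty]$ is closed, convex and computable to any number of bits in polynomial time, and $\phi_z(p_z)=0$ for a given rational $p\in\Delta(Z)$.*

The second case includes total variation, $\ell_q$, KL in either direction, χ² and Hellinger balls. Taking $\phi_z\in\{0,\infty\}$ gives intervals, likelihood-ratio bounds and contamination.

### 5.2 Unrolling the Chain

The best minorant over the product of the row sets is a tangent to the convex envelope of the value. We compute such a tangent on the tree of histories. There dynamic programming is available, and the worst-case gap is no larger, because the tree belongs to the same class.

Fix a deterministic stationary $\pi$, a rational $\bar W\in\mathcal W$ and a constant $\delta\in(0,1/2]$. Choose $D\ge1$ with $\gamma^D\le\delta$. Let $\mathcal H$ be the set of state sequences $h=(s_0,\dots,s_t)$ with $0\le t<D$, and let $s(h)=s_t$.

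The *unrolled frame* has one action and states $\mathcal H\sqcup\mathcal S$. It starts at $(s_0)$ with $s_0\sim\mu$. State $h$ has the reward $R_h$ and row set $B_h$ of the pair $(s(h),\pi(s(h)))$. Its successor $s'$ is the sequence $hs'$ if that belongs to $\mathcal H$, and the state $s'\in\mathcal S$ otherwise. States in $\mathcal S$ keep their rewards and row sets under $\pi$. This is a lift, so it belongs to $\mathcal C$.

Put $X=\prod_{h\in\mathcal H}B_h\subseteq\mathbb R^n$, where $n=|\mathcal H||\mathcal S|$. Let $F(x)$ be the value of the unrolled chain with rows $x\in X$ on $\mathcal H$ and the rows of $\bar W$ on $\mathcal S$.

**Lemma 5.3.** *Under Condition 5.1, for any rational $\lambda\in[-1/\delta,1/\delta]^n$, a rational $\delta$-minimizer of $F(x)-\langle\lambda,x\rangle$ over $X$ can be found in polynomial time.*

A second repeated game, between $\lambda$ and $x$, now produces the minorant. The responses of the $x$-player form a witness, and that witness bounds the loss.

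**Lemma 5.4.** *Under Condition 5.1, one can compute in polynomial time a minorant $\ell$ for $\pi$ with gradient norm at most $n/\delta$ and*
$$\ell(\bar W)\ge\Gamma(V^\pi_{\bar W}-2\delta)-3\delta .$$

### 5.3 A Matching Lower Bound

To make a witness hard, we take many copies of its chain. It must be difficult to tell whether the environment can assign one kernel $W^i$ to each copy, or must use nearly the mean kernel in almost all copies. Write $e_\omega$ for a point mass and $\mathbf u$ for the uniform distribution on $\mathbb Z_k$.

**Lemma 5.5.** *For every $k$ and $\delta>0$ there is a polynomial-time map from Boolean formulas $\psi$ to finite sets $I$ and nonempty polytopes $K\subseteq\Delta(\mathbb Z_k)^I$ such that:*

1. *if $\psi$ is satisfiable, there is $\omega:I\to\mathbb Z_k$ with $(e_{\omega(i)+z})_{i\in I}\in K$ for every $z\in\mathbb Z_k$;*
2. *if $\psi$ is unsatisfiable, every $q\in K$ has $|I|^{-1}\sum_i\|q_i-\mathbf u\|_1\le\delta$.*

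**Theorem 5.6.** *Fix a witness with pair $(c,b)$ and $\varepsilon>0$, and consider instances on lifts of its frame. Unless P = NP, no polynomial-time algorithm finds a policy with $J(\pi)\ge b+\varepsilon$ whenever $\mathrm{OPT}\ge c-\varepsilon$. This holds even if a deterministic stationary policy is promised to achieve $c-\varepsilon$.*

### 5.4 Overall Guarantee

**Theorem 5.7 (Main theorem).** *Fix $\gamma\in(0,1)$, a class satisfying Condition 5.1, and $\varepsilon>0$.*

1. *Algorithm 1, with the oracle of Lemma 5.4, runs in deterministic polynomial time. On every instance of the class it returns a mixture of deterministic stationary policies with*
$$J(\hat\pi)\ \ge\ \Gamma(U-\varepsilon)-\varepsilon\ \ge\ \Gamma(\mathrm{OPT}-\varepsilon)-\varepsilon .$$
2. *Let $c$ be any number with $\Gamma(c)<\infty$. Unless P = NP, no polynomial-time algorithm returns a policy with $J(\pi)\ge\Gamma(c)+\varepsilon$ on every instance of the class with $\mathrm{OPT}\ge c-\varepsilon$.*

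The algorithm never computes $\Gamma$. It depends on the class only through the routine in Condition 5.1.

**Corollary 5.8.** *Assume P ≠ NP. A class satisfying Condition 5.1 has an additive polynomial-time approximation scheme if and only if $W\mapsto V_W$ is convex on each of its one-action frames.*

### 5.5 Comparison to Existing Guarantees and Algorithms

Guha (2024) states an $O(T^{-1/2})$ rate of convergence to the optimum for all convex sets. The analysis uses gradient dominance of the value in $W$, which fails for coupled sets, as the example in Section 6.2 shows. Nor does the mismatch coefficient in that rate avoid our lower bound. Mixing $\mu$ with weight $\varepsilon$ of the uniform distribution makes the coefficient polynomial and changes each value by at most $\varepsilon$. Theorem 5.7 nevertheless supports the proposal behind that work, since No-Regret Dynamics reach the best guarantee that any efficient method can.

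The usual alternative is to replace $\mathcal W$ by its rectangular hull. In the setting of Theorem 6.1 this can lose an unbounded factor. Suppose one action spreads uniformly over $N$ states that share one unit of failure probability, while another forfeits half the reward with certainty. The rectangular hull selects the second action, although the first loses only a $1/N$ fraction.

The evaluation bound of Li et al. (2023) vanishes on rectangular sets. It therefore complements our bound, which is uniform over couplings.

## 6 Faster Rates and Explicit Thresholds

For two important classes the minorants have closed forms. No unrolling is needed, and $\gamma$ may be part of the input, written in binary.

### 6.1 Uncertain Failures

A *failure frame* has a nominal kernel $P$ and a set of failed states. Failed states have zero reward and fixed rows that lead only to failed states. Every other row set consists of the distributions $w$ on its successor list with $w(s')\le P_{sa}(s')$ for all non-failed $s'$. Thus the environment can divert any part of any transition to failure, subject to the coupling $\mathcal W$. These frames form a class.

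Let $V_P^*=\max_\pi V^\pi_P$. The *price of robustness* of a policy is $L(\pi)=V^*_P-J(\pi)\ge0$, and $L^*=V_P^*-\mathrm{OPT}$.

**Theorem 6.1.** *On failure frames one can compute a mixture with*
$$L(\hat\pi)\le\Big(\frac e{e-1}+\varepsilon\Big)L^*+\tau$$
*in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\tau)$. With the learner of Lemma 4.2, $T$ rounds give $\tau=3H|\mathcal S|\sqrt{|\mathcal A|/T}$.*

*Conversely, fix any $\gamma$ and $1\le\alpha<e/(e-1)$. There is $\tau>0$ such that no polynomial-time algorithm guarantees $L(\pi)\le\alpha L^*+\tau$, unless P = NP.*

**Corollary 6.2.** *Suppose a zero-reward state $\bot$ is absorbing under $P$. Let $\mathcal X$ be any nonempty polytope of nonnegative budgets. Let $\mathcal W$ contain all kernels that keep $\bot$ absorbing and satisfy $\|W_{sa}-P_{sa}\|_1\le x_{sa}$ for all $(s,a)$, for some $x\in\mathcal X$. Then the algorithmic guarantee of Theorem 6.1 holds. This includes global $\ell_1$ balls of every radius.*

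### 6.2 Contamination

A *$\rho$-contamination frame*, for $0<\rho\le1$, has row sets $\{(1-\rho)P_{sa}+\rho q\}$, where $q$ is any distribution on the successor list. Wang & Zou (2022) study the rectangular case. At $\rho=1$ every polytope of kernels is an instance.

**Theorem 6.3.** *For $\rho$-contamination frames and $0\le c<1$,*
$$\Gamma(c)=\max\{c-g,0\},\qquad g=\Big(\frac{\gamma\rho}{1-\gamma+\gamma\rho}\Big)^2 .$$
*A mixture with $J(\hat\pi)\ge\mathrm{OPT}-g-\tau$ can be computed in time polynomial in the input size and $\log(1/\tau)$. For fixed $\gamma$ and $\rho$, no additive error below $g$ is achievable in polynomial time, unless P = NP.*

The simplest witness has five states, $o,1,2,\mathrm{win},\mathrm{lose}$. The last two are absorbing, and only win has reward, equal to 1. Kernel $W^i$, for $i=1,2$, sends $o$ to $i$, state $i$ to lose, and state $3-i$ to win. With uniform $\mu$, the kernel $\theta W^1+(1-\theta)W^2$ has value
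$$\tfrac15\big(1+\gamma+2\gamma^2\theta(1-\theta)\big).$$
The point $\theta=1/2$ is stationary but not minimal. Gradient dominance for the environment thus fails already on a segment.

## 7 Discussion and Limitations

The approximability of Robust MDPs with arbitrary convex coupling is determined by an extremal problem about Markov chains. An inequality valid for all witnesses is automatically a guarantee for Algorithm 1, and a single witness is automatically a hardness theorem. A natural next step is to solve this extremal problem for KL and total-variation balls.

**Limitations** The general oracle is polynomial only for fixed $\gamma$ and $\varepsilon$, since its tree has depth about $H\log(1/\varepsilon)$. We evaluate the threshold explicitly only for the classes in Section 6. Optimality is in the worst case over couplings, and particular couplings can be easier. We have not verified Condition 5.1 for Wasserstein balls with unboundedly many successors. Finally, the output is a mixture, and we do not know whether a single stationary policy with the same guarantee can be found efficiently.

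## A Proofs for the Framework

### A.1 Proof of Theorem 4.1

Since $\pi_t$ is optimal for $W_t$, we have $V^{\pi_t}_{W_t}=\max_\pi V^\pi_{W_t}\ge U$. For every $W\in\mathcal W$,
$$V^{\hat\pi}_W=\frac1T\sum_tV^{\pi_t}_W\ge\frac1T\sum_t\ell_t(W)\ge\frac1T\sum_t\ell_t(W_t)-\frac{\mathrm{Reg}_W}T .\qquad\square$$

### A.2 Proof of Lemma 4.3

Run the central-cut ellipsoid method (Grötschel et al., 1988) in the affine hull of $\mathcal W$, of dimension $d$. At a center outside $\mathcal W$, keep a halfspace containing $\mathcal W$. At a center $W_t\in\mathcal W$, compute $\pi_t$ and $\ell_t$, and keep the halfspace $\{\ell_t\le\ell_t(W_t)\}$. If $\ell_t$ is constant on the hull, stop and output $\pi_t$, which has $J(\pi_t)\ge\ell_t(W_t)$.

Let $\theta=\min\{1,\tau/(G\sqrt{2|\mathcal S||\mathcal A|})\}$. After polynomially many steps the ellipsoid has volume below $\theta^d\operatorname{vol}(\mathcal W)$. So for each $W\in\mathcal W$, some point $W'\in(1-\theta)W+\theta\mathcal W$ has been discarded. As $W'\in\mathcal W$, there is $t$ with $\ell_t(W')>\ell_t(W_t)$, and then $\ell_t(W)\ge\ell_t(W_t)-\tau$. Thus
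$$\min_{W\in\mathcal W}\max_t\ell_t(W)\ge\min_t\ell_t(W_t)-\tau .$$
Linear programming duality gives a convex combination of the $\ell_t$ with the same lower bound on $\mathcal W$. Mix the policies with those weights. $\square$

## B Proofs for the Oracle

### B.1 Proof of Lemma 5.2

In the first case, the breakpoints of the $f_s$ divide the polytope into polynomially many cells. The objective is linear on each, so one linear program per cell suffices.

In the second case, let $w^*$ be optimal, $\theta=\min\{1,\tau/(4L)\}$ and $M=\lceil|Z|/\theta\rceil$. The point $w'=(1-\theta)w^*+\theta p$ has divergence at most $(1-\theta)\rho$.

Round each offset $w'_z-p_z$ toward zero to a multiple of $1/M$. The rounded offsets sum to a multiple of $1/M$ of magnitude at most $|Z|/M$. Restore a zero sum by moving offsets of that sign further toward zero. Each coordinate of the resulting grid point $w''$ lies between $p_z$ and $w'_z$. Hence $w''$ is a distribution with divergence at most $(1-\theta)\rho$. Also $\|w''-w^*\|_1\le4\theta$, so $w''$ is $\tau$-optimal.

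At each grid value, replace $\phi_z$, where finite, by an upper estimate that is a multiple of $\theta\rho/(2|Z|)$ and errs by at most $\theta\rho/|Z|$. The point $w''$ satisfies the estimated constraint, and every grid distribution that satisfies it lies in the ball.

Minimize over these distributions by dynamic programming. The state records the number of coordinates processed, their total offset and their total estimated divergence. There are polynomially many states. $\square$

### B.2 Proof of Lemma 5.3

The value $v_x(h)\in[0,1]$ at $h$ depends only on the rows of $x$ in the subtree rooted at $h$. For $m\in[0,1]$, define
$$\Phi_h(m)=\min_x\Big\{m\,v_x(h)-\sum_{h'\text{ in the subtree of }h}\langle\lambda_{h'},x_{h'}\rangle\Big\}.$$
If $hs'\notin\mathcal H$, put $\Phi_{hs'}(m)=m\,v^\pi_{\bar W}(s')$. Distinct subtrees have disjoint variables. So the desired minimum is $\sum_s\Phi_{(s)}(\mu(s))$, and
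$$\Phi_h(m)=(1-\gamma)mR_h+\min_{w\in B_h}\sum_{s'}\big[\Phi_{hs'}(\gamma mw_{s'})-\lambda_{h,s'}w_{s'}\big].\tag{2}$$

Let $M=\lceil2|\mathcal H|/\delta\rceil$. Working upward, we store one choice of subtree rows for each $h$ and each $m\in\{0,1/M,\dots,1\}$. The cost of a stored choice is affine in $m$, with slope in $[0,1]$. Let $\hat\Phi_h\ge\Phi_h$ be the minimum of these $M+1$ affine functions. Outside $\mathcal H$, let $\hat\Phi=\Phi$.

To build the choice for $(h,m)$, solve (2) within $1/M$ with $\hat\Phi$ in place of $\Phi$. Condition 5.1 applies with $L=1+1/\delta$. Then attach to each child its best stored choice at the argument $\gamma mw_{s'}$.

Let $E_h=\sup_m(\hat\Phi_h-\Phi_h)(m)$. At grid points the difference is at most $\sum_{s'}E_{hs'}+1/M$. Both functions are nondecreasing and 1-Lipschitz, so $E_h\le\sum_{s'}E_{hs'}+2/M$. The errors at the roots therefore total at most $2|\mathcal H|/M\le\delta$. Output the best stored choice at $\mu(s)$ for each root $(s)$. The tree has constant depth and polynomial size, so the procedure takes polynomial time. $\square$

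### B.3 Proof of Lemma 5.4

Define the linear map $x(W)_h=W_{s(h),\pi(s(h))}$, and let $\bar x=x(\bar W)$. For $W\in\mathcal W$ and $x,x'\in X$,
$$F(\bar x)=V^\pi_{\bar W},\qquad F(x(W))\le V^\pi_W+\delta,\qquad|F(x)-F(x')|\le\|x-x'\|_1.\tag{3}$$
The second relation holds because the two chains agree for $D$ transitions. For the third, change one row at a time: each $h$ is visited at most once, and all values lie in $[0,1]$.

Consider the payoff
$$\Lambda(\lambda,x)=F(x)+\langle\lambda,\bar x-x\rangle,\qquad\lambda\in[-1/\delta,1/\delta]^n .$$
In round $i$, a maximizing learner from Lemma 4.2 plays $\lambda^i$, and Lemma 5.3 returns $x^i$ with
$$\Lambda(\lambda^i,x^i)\le\Lambda(\lambda^i,x)+\delta\quad\text{for all }x\in X.\tag{4}$$
The box has diameter $2\sqrt n/\delta$, and the gradients have norm at most $\sqrt n$. After $k=\lceil16n^2/\delta^4\rceil$ rounds the average regret is at most $\delta$. With $\hat x=\frac1k\sum_ix^i$, this says
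$$\frac1k\sum_i\Lambda(\lambda^i,x^i)\ge\frac1k\sum_iF(x^i)+\frac{\|\bar x-\hat x\|_1}{\delta}-\delta.\tag{5}$$
By (4) at $x=\bar x$, the left side is at most $1+\delta$. Hence $\|\bar x-\hat x\|_1\le\delta(1+2\delta)\le2\delta$, and (3) gives $F(\hat x)\ge V^\pi_{\bar W}-2\delta$.

The unrolled frame with the kernels given by $x^1,\dots,x^k$ is a witness. Therefore $\frac1k\sum_iF(x^i)\ge\Gamma(V^\pi_{\bar W}-2\delta)$.

Choose the round $i$ with the largest $\Lambda(\lambda^i,x^i)$, and return
$$\ell(W)=\Lambda(\lambda^i,x^i)+\langle\lambda^i,x(W)-\bar x\rangle-2\delta .$$
By (5), $\ell(\bar W)\ge\Gamma(V^\pi_{\bar W}-2\delta)-3\delta$. By (4) at $x=x(W)$ and then (3), $\ell(W)\le F(x(W))-\delta\le V^\pi_W$. The gradient has norm at most $\|\lambda^i\|_1\le n/\delta$. $\square$

## C Proofs of Optimality

We use the following form of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998).

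**Label Cover.** *For every $\beta>0$ there are finite alphabets $\Sigma_L,\Sigma_R$ and a polynomial-time map from Boolean formulas $\psi$ to bipartite graphs with a function $p_e:\Sigma_L\to\Sigma_R$ on each edge. A labeling satisfies $e=(u,v)$ if $p_e$ maps the label of $u$ to the label of $v$. If $\psi$ is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than a $\beta$ fraction.*

### C.1 Proof of Lemma 5.5

Apply Label Cover with $\beta=\delta^2/k$. Introduce variables $x_u\in\Delta(\Sigma_L)$ for left vertices and $y_v\in\Delta(\Sigma_R\times\mathbb Z_k)$ for right vertices. Let $\bar y_v$ be the marginal of $y_v$ on $\Sigma_R$. For every edge $e=(u,v)$ and every $a\in\Sigma_R$, impose
$$\bar y_v(a)=x_u\big(p_e^{-1}(a)\big).\tag{6}$$

Let $I$ consist of all pairs $(e,\kappa)$, where $e=(u,v)$ is an edge and $\kappa:\Sigma_R\to\mathbb Z_k$ is any function. There are constantly many such functions. Let $q_{(e,\kappa)}$ be the law of $\kappa(a)+z$ when $(a,z)\sim y_v$. This is linear in $y$, and $K$ is the set of resulting points $q$. If the constraints are infeasible, which linear programming detects, let $K$ instead be the single point with all $q_i=\mathbf u$.

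Suppose $\psi$ is satisfiable, and take a labeling $(a_u,a_v)$ that satisfies every edge. For each $z$, the point masses at $a_u$ and $(a_v,z)$ satisfy (6). This gives the first claim with $\omega(e,\kappa)=\kappa(a_v)$.

Suppose $\psi$ is unsatisfiable and $(x,y)$ is feasible. Label the vertices independently according to $x_u$ and $\bar y_v$. By (6), the edge $(u,v)$ is satisfied with probability $\|\bar y_v\|_2^2$. So $\mathbb E_e\|\bar y_v\|_2^2\le\beta$ for a uniform edge $e$.

Now draw $(a,z)$ and $(a',z')$ independently from $y_v$. If $a\ne a'$, then $\kappa(a)+z=\kappa(a')+z'$ with probability $1/k$ over a uniform $\kappa$. Hence
$$\mathbb E_\kappa\|q_{(e,\kappa)}-\mathbf u\|_2^2=\mathbb E_\kappa\|q_{(e,\kappa)}\|_2^2-\frac1k\le\|\bar y_v\|_2^2 .$$
By Cauchy–Schwarz, $\mathbb E_{e,\kappa}\|q_{(e,\kappa)}-\mathbf u\|_1\le\sqrt{k\beta}=\delta$. $\square$

### C.2 Proof of Theorem 5.6

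Index the kernels of the witness by $\mathbb Z_k$, and write $W(q)=\sum_\omega q(\omega)W^\omega$. Fix an integer $m>\max\{1,1/\varepsilon\}$. Assume the algorithm exists. We use it to decide satisfiability.

**The instance.** Given formulas $\xi_1,\dots,\xi_m$, let $\psi_j=\bigvee_{l\ne j}\xi_l$. Apply Lemma 5.5 to $\psi_j$ with $\delta=\varepsilon/H$ to obtain $I_j$ and $K_j$. The environment chooses $(q^1,\dots,q^m)\in K_1\times\dots\times K_m$. The MDP has $m$ actions and two kinds of states.

- For each $j$ and $i\in I_j$ there is a copy $(\cdot,j,i)$ of the witness chain. Inside it, every action follows $W(q^j_i)$.
- The initial state is $(s,i_1,\dots,i_m)$, with $s\sim\mu$ and independent uniform $i_j\in I_j$. From there, action $j$ moves to $(s',j,i_j)$, where $s'$ is drawn from row $s$ of $W(q^j_{i_j})$.

Every state carries the reward of its first coordinate. With the corresponding copies of the row sets, this is a lift of the witness frame. It has polynomial size because $m$ is constant, and its kernel is linear in $(q^1,\dots,q^m)$. Given the initial state and a first action $j$, the expected return is $v_{W(q^j_{i_j})}(s)$, whatever the later actions.

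**Reading the policy.** Run the algorithm, and let $r_j$ be the probability that its policy $\pi$ starts with action $j$. We claim that
$$\text{if }\xi_j\text{ is the only satisfiable formula among }\xi_1,\dots,\xi_m,\text{ then }r_j\ge\varepsilon.\tag{7}$$

In that case $\psi_j$ is unsatisfiable. By (1), $\|v_{W(q)}-v_{\bar W}\|_\infty\le H\|q-\mathbf u\|_1$. So always playing $j$ has robust value at least $c-H\delta=c-\varepsilon$. The promise holds, and therefore $J(\pi)\ge b+\varepsilon$.

Every $\psi_l$ with $l\ne j$ is satisfiable. Let the environment draw a uniform $z\in\mathbb Z_k$ and use the point $(e_{\omega_l(i)+z})_i\in K_l$ for each $l\ne j$, together with any fixed point of $K_j$. The initial state and first action are independent of $z$. Conditional on them, if the action is not $j$, the expected return is $\frac1k\sum_\omega v_{W^\omega}(s)$. This quantity is nonnegative and has mean $b$ under $\mu$. Action $j$ contributes at most $r_j$ in total. So $J(\pi)\le b+r_j$, which proves (7).

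**Deciding satisfiability.** Since $m>1/\varepsilon$, some $j$ has $r_j<\varepsilon$. By (7), deleting $\xi_j$ does not change whether the list contains a satisfiable formula. If the algorithm returns no policy within its time bound, the promise has failed. Then no formula is the only satisfiable one, and we may delete any.

Start with a list containing one input formula. Process its variables in turn, replacing each formula on the list by its two restrictions. After each variable, apply the deletion step to groups of $m$ formulas until fewer than $m$ remain. At the end all formulas are constants, and the input is satisfiable exactly when one of them is true. This takes polynomial time, so P = NP. $\square$

### C.3 Proof of Theorem 5.7

For the first part, we may assume $\varepsilon\le1$. Take $\delta=\varepsilon/4$. Lemma 5.4, the bound $V^{\pi_t}_{W_t}\ge U$ and monotonicity of $\Gamma$ give
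$$\ell_t(W_t)\ge\Gamma(U-\varepsilon)-3\delta .$$
By Lemma 4.2, $T=\lceil8n^2|\mathcal S||\mathcal A|/\delta^4\rceil$ rounds give $\mathrm{Reg}_W/T\le\delta$. Theorem 4.1 completes the proof.

For the second part, choose a witness with pair $(c',b)$, where $c'\ge c$ and $b\le\Gamma(c)+\varepsilon/2$. The lifts of its frame belong to the class. Apply Theorem 5.6 with $\varepsilon/2$. $\square$

### C.4 Proof of Corollary 5.8

If the value is always convex, every witness has $b\ge c$. Then $\Gamma(c)\ge c$, and Theorem 5.7 gives an approximation scheme.

Otherwise, by continuity, midpoint convexity fails on some one-action frame. Rational points are dense in each row set: apply Condition 5.1 to the $\ell_1$ distance from a rational vector near the given point. So there is a witness with $b<c$. Theorem 5.6 with $\varepsilon=(c-b)/3$ rules out additive error $\varepsilon$. $\square$

## D Proofs for the Explicit Thresholds

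### D.1 Proof of Theorem 6.1

**The minorant.** Fix a deterministic stationary $\pi$, and let $f(W)=V^\pi_P-V^\pi_W$. For a transition $\nu=(s,a,s')$ between non-failed states with $P_\nu>0$, put $x_\nu=1-W_\nu/P_\nu\in[0,1]$. Only paths that avoid failure earn reward. If $\nu_j$ denotes the $j$th transition, then
$$f(W)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_P\big[R(s_t,a_t)f_t(x_{\nu_1},\dots,x_{\nu_t})\big],\qquad f_t(y)=1-\prod_{j=1}^t(1-y_j).$$
For $y,y'\in[0,1]^t$,
$$f_t(y)\le1-\prod_j(1-y'_j)(1-y_j)\le f_t(y')+\Big(\prod_j(1-y'_j)\Big)\sum_jy_j\le f_t(y')+\langle\nabla f_t(y'),y\rangle .$$
The geometric weights justify termwise differentiation. So for all kernels $W,W'$ of the frame,
$$f(W)\le f(W')+\langle\nabla f(W'),W-P\rangle.\tag{8}$$

Given the current kernel $\bar W$, put $W_z=P+z(\bar W-P)$ and $u(z)=f(W_z)$. Then $u(0)=0$. Also $u$ is concave on $[0,1]$, because each $z\mapsto\prod_j(1-zy_j)$ is convex there.

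Fix an integer $M\ge1$, and set
$$a=1+\frac1M,\qquad\beta_i=\frac{a^i}{(M+1)(a^M-1)},\qquad\alpha_M=\frac{a^M}{a^M-1}=\frac e{e-1}+O(1/M).$$
The weights $\beta_1,\dots,\beta_M$ sum to one. By (8),
$$\ell(W)=V^\pi_P-\sum_{i=1}^M\beta_i\big[f(W_{i/M})+\langle\nabla f(W_{i/M}),W-P\rangle\big]$$
is a minorant. It is computed exactly by solving linear systems, and its gradient has norm at most $H\sqrt{|\mathcal S|}$ by (1).

Concavity gives $u'(\frac iM)\le M\big(u(\frac iM)-u(\frac{i-1}M)\big)$. Since $M\beta_{i+1}=(M+1)\beta_i$, the resulting sum telescopes:
$$V^\pi_P-\ell(\bar W)\le\sum_i\beta_i\Big[(M+1)\,u\big(\tfrac iM\big)-M\,u\big(\tfrac{i-1}M\big)\Big]=\alpha_Mf(\bar W).$$
In round $t$ of Algorithm 1, we therefore have
$$V^*_P-\ell_t(W_t)\le(V_P^*-V_P^{\pi_t})+\alpha_M(V_P^{\pi_t}-V^{\pi_t}_{W_t})\le\alpha_M(V_P^*-V^{\pi_t}_{W_t})\le\alpha_ML^* .$$
The last step uses $V^{\pi_t}_{W_t}\ge\mathrm{OPT}$. Take $M=O(1/\varepsilon)$. Lemma 4.3 gives the running time, and Theorem 4.1 with Lemma 4.2 gives the rate.

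**Hardness.** Choose $k$ with $\alpha\big(1-(1-1/k)^k\big)<1$. Let $P$ follow the path $0\to1\to\dots\to k\to\bot$ from state 0, where $\bot$ is failed. Only state $k$ has reward, equal to 1. The nominal value is $v_0=(1-\gamma)\gamma^k$, and it is the same in every lift.

For $i=1,\dots,k$, let $W^i$ divert the $i$th transition entirely to $\bot$. This witness has $b=0$ and $c=v_0(1-1/k)^k$. Since $\alpha(v_0-c)<v_0$, we can choose $\varepsilon,\tau>0$ with
$$\alpha(v_0-c+\varepsilon)+\tau\le v_0-\varepsilon .$$
An algorithm with $L(\pi)\le\alpha L^*+\tau$ would then achieve $J(\pi)\ge\varepsilon$ whenever $\mathrm{OPT}\ge c-\varepsilon$. By Theorem 5.6 this implies P = NP. $\square$

### D.2 Proof of Corollary 6.2

Given $W\in\mathcal W$, define $W'_{sa}(s')=\min\{W_{sa}(s'),P_{sa}(s')\}$ for $s'\ne\bot$, and put the remaining mass on $\bot$. Then
$$\|W'_{sa}-P_{sa}\|_1=2\sum_{s'\ne\bot}\big(P_{sa}(s')-W_{sa}(s')\big)_+\le\|W_{sa}-P_{sa}\|_1,$$
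so $W'\in\mathcal W$. Under any policy, a history that avoids $\bot$ is no more likely under $W'$ than under $W$. Hence $V^\pi_{W'}\le V^\pi_W$. Intersecting $\mathcal W$ with the failure frame therefore leaves $J$ unchanged, and Theorem 6.1 applies. $\square$

### D.3 Proof of Theorem 6.3

**The minorant.** For a deterministic stationary $\pi$ with reward vector $R_\pi$, let
$$N=(I-\gamma(1-\rho)P_\pi)^{-1},\qquad C_W=\gamma N\big(W_\pi-(1-\rho)P_\pi\big).$$
The matrix $C_W$ is affine in $W$ and nonnegative. Each of its rows sums to $\gamma\rho/(1-\gamma+\gamma\rho)=\sqrt g$.

The Bellman equation reads $v^\pi_W=(1-\gamma)NR_\pi+C_Wv^\pi_W$. Substituting it into itself gives
$$V^\pi_W=\ell(W)+\mu^\top C_W^2v^\pi_W,\qquad\ell(W)=(1-\gamma)\mu^\top(I+C_W)NR_\pi .$$
So $\ell$ is affine and $\ell(W)\le V^\pi_W\le\ell(W)+g$ on the whole frame. Its gradient has norm at most $H\sqrt{|\mathcal S|}$. Lemma 4.3 now gives the algorithm. Moreover, every witness has $b\ge\ell(\bar W)\ge c-g$, so $\Gamma(c)\ge\max\{c-g,0\}$.

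**The witness.** Take states $o,1,\dots,k,\mathrm{win},\mathrm{lose}$, starting at $o$. All nominal transitions are self-loops, and win and lose are absorbing under every kernel. The contaminating part of $W^i$ sends $o$ to $i$, state $i$ to lose, and every other numbered state to win. The reward is 1 at win, 0 at lose, and a rational $r\in[0,1]$ elsewhere.

The absorption time is a sum of two independent geometric variables with parameter $\rho$, so the expected discount at absorption is $g$. The chain always loses under $W^i$, and it wins with probability $1-1/k$ under $\bar W$. The pair is therefore
$$\big(r(1-g)+g(1-1/k),\ \ r(1-g)\big).$$
Varying $r$ and letting $k$ grow gives $\Gamma(c)\le\max\{c-g,0\}$ for every $c<1$.

Finally, take $r=0$. Unless P = NP, Theorem 5.6 rules out additive error $g(1-1/k)-2\varepsilon$ for every $k$ and $\varepsilon>0$, and hence every error below $g$. $\square$
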